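# The limits of inferring deterministic causal relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two $d$-dimensional variables linked by a random invertible function, and ask whether the independence of function and input is by itself enough to tell cause from effect. Let the input density be arbitrary of smoothness $\beta$, and let the Jacobian of the function be generic of smoothness $\alpha$. We prove that the causal direction is identifiable if and only if $\alpha\le\beta+d/2$. For $\alpha>\beta$ we also determine the optimal error probability for $n$ observations, up to constants in the exponent. It is $\exp(-\Theta(n^{1-2\alpha/(2\beta+d)}))$ below the threshold, polynomially small at the threshold, and bounded away from zero above it. The optimum is attained by a fine-scale version of information-geometric causal inference. This method needs no reference measure, detects a hidden common cause, and tolerates small noise.

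## 1 Introduction

Conditional independences cannot distinguish $X\to Y$ from $Y\to X$. Methods based on independent noise can [Hoyer et al., 2009], but they have nothing to work with when $Y=f(X)$ with $f$ invertible. For this case, Daniušis et al. [2010] proposed that $f$ and the density of the cause are chosen independently. They expressed this as the vanishing of the covariance between $p_X$ and $\log f'$, and showed that the corresponding covariance for the effect is then positive. This led to Information Geometric Causal Inference (IGCI). The vanishing is itself a postulate and refers to a chosen reference measure. When it is violated, IGCI can be wrong at every sample size.

Several justifications have followed. (1) Janzing et al. [2012] bound the covariance for random piecewise constant slopes. (2) Janzing et al. [2015] obtain IGCI as a likelihood ratio for uniform inputs on a grid, and Dhir et al. [2024] study Bayesian model selection with specified priors on both input and mechanism. (3) Related criteria rest on invariance under a group [Janzing et al., 2010, Besserve et al., 2018]. Invertible models can also be identified from several environments [Montagna and Locatello, 2026]. To our knowledge, none of this work determines when a single nonlinear deterministic relation can be oriented, or with what error.

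We take the original idea literally.

**Postulate 1 (random function, arbitrary input)**
*The density of the cause is an arbitrary unknown member of a smoothness class. The function is drawn at random, without regard to this density.*

The following heuristic shows what to expect.

**Example 1 (counting cells)**
Divide a $d$-dimensional domain into $\delta^{-d}$ cells. Suppose that at this scale the input density fluctuates by $\delta^\beta$, and the log-Jacobian by $\delta^\alpha$ with random signs. Their covariance has order $\delta^{\alpha+\beta+d/2}$. The density of the effect contains the Jacobian as a factor, which adds a term of order $\delta^{2\alpha}$ to its covariance. This term dominates if $\alpha<\beta+d/2$. A sample of size $n$ resolves the density down to $\delta=n^{-1/(2\beta+d)}$.

We show that this count gives the exact limit for all inference methods. For $n\ge2$ put

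$$N=N_n:=\begin{cases}n^{1-2\alpha/(2\beta+d)},&\alpha<\beta+d/2,\\ \log n,&\alpha=\beta+d/2,\\ 1,&\alpha>\beta+d/2.\end{cases}\tag{1}$$

Our main result, Theorem 5, states that for every generic random function and $\alpha>\beta$, the optimal error probability $R_n$ satisfies

$$\log(1/R_n)\asymp N_n .$$

Section 2 gives the model and the method, Sections 3 and 4 analyze the method, and Section 5 proves that it cannot be improved.

## 2 Independence of $f$ and $p_X$ at fine scales

### 2.1 Notation

To avoid boundary effects, variables take values in the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. Diffeomorphisms are homotopic to the identity and are identified with their lifts to $\mathbb R^d$. We write $\ell_f=\log\det Df$. The sup norm is $\|\cdot\|$, the Sobolev spaces are $H^r$, and $C^r$ is the Hölder–Zygmund space (the usual Hölder space for non-integer $r$). Inputs belong to

$$\mathcal P(\beta,L)=\{\text{densities }p:\ p\ge1/L,\ \|p\|_{C^\beta}\le L\}.$$

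Constants, including those in $\lesssim$, $O(\cdot)$ and $o(\cdot)$, never depend on $n$, on $p$, on the scale, or on the realization of $f$.

Let $\delta_j=2^{-j}$, and let $\Delta_j$ be the Fourier multiplier $\kappa(\delta_j|\omega|)$, $\omega\in\mathbb Z^d$. Here $\kappa\ge0$ is smooth, supported in $[1/2,4]$, and equal to 1 on $[1,2]$. We use these standard facts [Triebel, 1983, 1992]:

- $\|\Delta_ju\|\lesssim\delta_j^r\|u\|_{C^r}$ and $\|\Delta_ju\|\lesssim\delta_j^m\|D^mu\|$.
- $C^r$ is an algebra, stable under smooth outer functions and under $C^{1+r}$ changes of variable. The latter form a group. $H^r$ is stable under $C^{1+\alpha}$ changes of variable for $0\le r<1+\alpha$.
- *Series criterion.* Let $t_j$ decrease geometrically and let $m>r>0$. If $\|D^ku_j\|\le t_j^{r-k}$ for $k\le m$, then $\|\sum u_j\|_{C^r}\lesssim1$. If $\|D^ku_j\|_2\le c_jt_j^{r-k}$ for $k\le m$, then $\|\sum u_j\|_{H^r}\lesssim\|c\|_{\ell^2}$.

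### 2.2 Generic functions

We require that the fine details of $f$ cannot be predicted from its coarse shape, and that they are present at every scale. Fix $\alpha>0$, put $\sigma=1+\alpha+d/2$, and define

$$|v|_{r,s}^2=\sum_\omega(|\omega|+1/s)^{2r}|\hat v(\omega)|^2,\qquad K(u,t)=\inf_v\big(\|u-v\|_2+t^{\alpha+1/2}\|v\|_{H^{\alpha+1/2}}\big).$$

For a finite vector measure $\lambda$, let $|\lambda|_s=\sup\{\lambda(v):|v|_{\sigma,s}\le1\}$.

**Definition 1 (generic function)**
A random diffeomorphism $f$ is *unpredictable* with respect to $\sigma$-fields $(\mathcal F_s)$ if there are constants $M,M_k$ as follows. For each $s\le1/M$ there are an $\mathcal F_s$-measurable smooth diffeomorphism $f_s$ and a random continuous field $U$ such that, almost surely:

- **(G1)** $\|Df\|_{C^\alpha}$, $\|Df_s\|_{C^\alpha}$, $\|(Df)^{-1}\|$ and $\|(Df_s)^{-1}\|$ are at most $M$, and $\|D^kf_s\|\le M_ks^{1-k}$ for $k\ge1$.
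- **(G2)** $\|f-f_s\|+s\|D(f-f_s)\|\le Ms^{1+\alpha}$ and $\|f-f_s-U\|\le Ms^{1+2\alpha}$.
- **(G3)** The conditional law of $U$ satisfies $\mathbb E[e^{\lambda(U)}\mid\mathcal F_s]\le e^{M|\lambda|_s^2}$ for all $\lambda$.

It is *$\alpha$-generic* if, in addition:

- **(G4)** $\Pr(K(\ell_f,t)<t^\alpha/M)\le M\exp(-t^{-d}/M)$ for $t\le1/M$.

Condition (G4) says that $\ell_f$ is no smoother than $\alpha$. It resembles the self-similarity condition of Giné and Nickl [2010]. The definition favors neither a direction nor a choice of coordinates:

**Lemma 1 (invariance)**
*The unpredictable maps for a given family $(\mathcal F_s)$ form a group that contains all fixed smooth diffeomorphisms. If $f$ is $\alpha$-generic, so are $f^{-1}$ and $h_1\circ f\circ h_2$, for any fixed smooth diffeomorphisms $h_1,h_2$.*

**Proof**: A fixed smooth $h$ has $h_s=h$ and $U=0$. Let $f,h$ be unpredictable, with fields $U,U'$. The maps $h_s\circ f_s$ and $f_s^{-1}$ satisfy (G1) by the chain rule. Taylor expansion gives

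$$h\circ f=h_s\circ f_s+(Dh_s\circ f_s)U+U'\circ f_s+O(s^{1+2\alpha}),$$
$$f^{-1}=f_s^{-1}-D(f_s^{-1})\,(U\circ f_s^{-1})+O(s^{1+2\alpha}).$$

In both cases the derivatives of the map and of its coarse version differ by $O(s^\alpha+s^{-1}s^{1+\alpha})$. This gives (G2).

If $\|D^kW\|\lesssim s^{-k}$ for all $k\ge0$, then

$$|W\cdot(v\circ f_s)|_{r,s}\lesssim|v|_{r,s}\qquad(r\ge0).\tag{2}$$

For integer $r$ this is the chain rule, since $|v|_{r,s}\asymp\sum_{k\le r}s^{k-r}\|D^kv\|_2$. Other $r$ follow by interpolation. Hence each new field satisfies (G3), and so does their sum, by Cauchy–Schwarz.

For (G4), a $C^{1+\alpha}$ change of variable alters $K$ by a bounded factor. We have $\ell_{f^{-1}}=-\ell_f\circ f^{-1}$. The difference $\ell_{h_1\circ f\circ h_2}-\ell_f\circ h_2$ is bounded in $H^{\alpha+1/2}$, so it changes $K$ by $o(t^\alpha)$. □

The usual random series are generic.

**Lemma 2 (random series)**
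*Let $\psi$ be a smooth compactly supported vector field with $\operatorname{div}\psi\not\equiv0$. Let $\psi_{jk}$ be the periodization of $\delta_j^{1+\alpha}\psi(x/\delta_j-k)$, for $j\ge0$ and $k\in\{1,\dots,2^j\}^d$. Let $\xi_{jk}$ be i.i.d., bounded, centered and non-constant. Then $f=\mathrm{id}+\eta\sum\xi_{jk}\psi_{jk}$ is $\alpha$-generic for small $\eta>0$.*

**Proof**: Let $f_s$ contain the terms with $\delta_j\ge s$, let their coefficients generate $\mathcal F_s$, and put $U=f-f_s$. The series criterion and summation give (G1) and (G2). The criterion also gives $|\sum_{\delta_j<s}c_{jk}\psi_{jk}|_{\sigma,s}\lesssim\|c\|_{\ell^2}$. By duality, $\sum_{\delta_j<s}\lambda(\psi_{jk})^2\lesssim|\lambda|_s^2$, so Hoeffding's lemma gives (G3).

For (G4) it suffices to take $t=\delta_j$. Put $\chi=(-\nabla^2)^l\operatorname{div}\psi$ with $2l>\alpha+1/2$, so that $\int\chi\operatorname{div}\psi>0$. Let $F_k(u)=\int u(t(z+k))\chi(z)\,dz$. The sum $t^d\sum_kF_k(u)^2$ is $\lesssim\|u\|_2^2$, and it is $\lesssim t^{4l}\|u\|_{H^{2l}}^2$ by integration by parts. By interpolation it is $\lesssim K(u,t)^2$. Since $Df=I+O(\eta)$,

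$$\frac{\partial F_k(\ell_f)}{\partial\xi_{jk}}=\eta t^\alpha\Big(\int\chi\operatorname{div}\psi+O(\eta)\Big)\gtrsim t^\alpha.$$

Choose $\gtrsim t^{-d}$ indices $k$ whose $\psi_{jk}$ have disjoint supports, and condition on all other coefficients. The chosen $F_k(\ell_f)$ are then independent, and each exceeds $ct^\alpha$ in modulus with probability at least $c$. Hoeffding's inequality gives (G4). □

By Lemma 1, the coarse shape of $f$ is arbitrary and may be aligned with the input. For instance, compose the series with a smooth $h$ that does not preserve volume, and take $p=\det Dh$. The IGCI score is then $\int p\,\ell_f=\int p\log p+O(\eta)>0$, so IGCI is wrong with probability one.

### 2.3 Causal inference at fine scales

We observe $2n$ pairs $(X_i,Y_i)$. Put

$$b=\min(\beta,\tfrac12),\quad\varepsilon=\frac b{8+4\beta+2d},\quad m=\Big\lceil\frac{2\beta+d+1}\varepsilon\Big\rceil,\quad J=\Big\lfloor\frac{\log_2n}{2\beta+d}\Big\rfloor,\quad\delta=\delta_J,\quad\rho=\delta^{1+\varepsilon}.$$

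We estimate the Jacobian by local polynomial regression [Stone, 1982]. For each $x$, fit a polynomial of degree $m$ to the first $n$ pairs, in local coordinates, by least squares with weights $k((X_i-x)/\rho)$. Here $k\ge0$ is smooth, supported in the unit ball, and at least 1 on the ball of radius $1/2$.

Let $\hat\ell(x)$ be the log-Jacobian of the fit at $x$, truncated to $[-M_*,M_*]$ for a constant $M_*>1+\|\ell_f\|$. Set $\hat\ell(x)=0$ where it is undefined. Define

$$A=\sum_{(1-\varepsilon)J\le j\le J}w_j\Delta_j^2,\quad w_j=\delta_j^{-2\beta-d},\qquad\hat C_X=\frac1n\sum_{i=n+1}^{2n}(A\hat\ell)(X_i).\tag{3}$$

Thus $\hat C_X$ estimates the covariance of Daniušis et al. [2010], restricted to a band of high frequencies. Define $\hat C_Y$ by exchanging the variables.

**Causal inference method (fine-scale IGCI)**: *Infer $X\to Y$ if $\hat C_X<\hat C_Y$, and $Y\to X$ otherwise.*

The method uses $\beta$ and $M_*$. It does not use $\alpha$ or any other feature of the law of $f$.

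## 3 Analysis of the estimator

In Sections 3 and 4 we assume $\beta\le\alpha\le\beta+d/2$ and that $n$ is large. Unless stated otherwise, $j$ ranges over the band in (3). Note that $w_j\le n$ and $\sum w_j\delta_j^{2\alpha}\asymp N$.

We treat all causal structures together by writing

$$X=a(Z),\qquad Y=\varphi(X).$$

Here $a$ and $\varphi$ are unpredictable for the same $\sigma$-fields. The $Z_i$ are i.i.d. with density $p\in\mathcal P(\beta,L)$, independent of all objects in Definition 1. The case $a=\mathrm{id}$ is $X\to Y$, and the case $\varphi=a^{-1}$ is $Y\to X$.

We condition at the scale $s=\delta^{1-2\varepsilon}$ and put $\zeta=s^{1+\alpha}/\rho=\delta^{\alpha-\varepsilon(3+2\alpha)}$. Our choices give

$$\delta^\alpha\le s^\alpha\le\zeta,\qquad\zeta^2+\zeta s^b=o(\delta^\alpha),\qquad\zeta^2s^b=o(\delta^{2\alpha}),\qquad(\delta_j/s)^m\le\delta^{2\alpha+1}.\tag{4}$$

### 3.1 The imprint of the function on the density

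Let $q$ and $q_0$ be the densities of $a(Z)$ and $a_s(Z)$. Both are bounded in $C^\beta$ and bounded below.

**Lemma 3 (imprint)**
$$\Delta_jq=\Delta_jq_0+q\,\Delta_j\ell_{a^{-1}}+o(\delta^\alpha)\quad\text{uniformly on }\mathbb T.$$

**Proof**: The map $\theta=a\circ a_s^{-1}$ satisfies $\|\theta-\mathrm{id}\|\lesssim\zeta\delta_j$ and $\|D\theta-I\|\lesssim s^\alpha$. Let $k_j$ be the kernel of $\Delta_j$ on $\mathbb R^d$. For $u$ bounded in $C^b$,

$$\Delta_j(u\circ\theta^{-1}-u)(x)=\int\big[k_j(x-\theta(z))\det D\theta(z)-k_j(x-z)\big](u(z)-u(x))\,dz=O(\zeta\delta_j^b).\tag{5}$$

Indeed, both terms in the bracket integrate to zero, and the bracket is $O(\zeta\delta_j^{-d}(1+|x-z|/\delta_j)^{-d-1})$.

Put $r=\ell_{\theta^{-1}}=\ell_{a^{-1}}-\ell_{a_s^{-1}}\circ\theta^{-1}$, so that $r=O(s^\alpha)$. Since $q_0\circ\theta^{-1}=qe^{-r}$,

$$q=q_0\circ\theta^{-1}+qr+O(s^{2\alpha}).$$

Apply $\Delta_j$. By (5), the first term gives $\Delta_jq_0+O(\zeta s^b)$. The second gives $q\Delta_jr+O(\zeta s^b)$, because $q\in C^b$. By (5) again, $\Delta_jr=\Delta_j\ell_{a^{-1}}-\Delta_j\ell_{a_s^{-1}}+O(\zeta s^b)$. Finally, $\Delta_j\ell_{a_s^{-1}}=O((\delta_j/s)^m)$ by (G1). Now use (4). □

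### 3.2 Estimating the Jacobian

The points $X_i$ can depend on the function we estimate. We therefore compare them with $X_i^0=a_s(Z_i)$, which do not depend on its fine details. Let $\mathcal G$ be generated by $\mathcal F_s$ and $Z_1,\dots,Z_n$. Let $U$ be the field of $\varphi$, and put $W=(D\varphi_s)^{-1}$.

**Lemma 4 (linearization)**
*On a $\mathcal G$-measurable event of probability at least $1-Ce^{-cN}$, there is a $\mathcal G$-measurable linear operator $\Lambda$ on continuous fields such that*

*(a)* $\|\hat\ell-\ell_\varphi\|_1=o(\delta^\alpha)$ *and* $\|\hat\ell-\ell_\varphi\|_2\lesssim\delta^\alpha$;

*(b)* $\|\hat\ell-\ell_{\varphi_s}-\operatorname{tr}(W\Lambda U)\|_1\lesssim\zeta^2$;

*(c)* $\|\Lambda v-Dv\|_2\lesssim\rho^{\sigma-1}\|v\|_{H^\sigma}$.

**Proof**: *Good points.* Partition $\mathbb T$ into equal cubes of side about $c_1\rho$, with $c_1$ small. Call a cube bad if its number of points $X_i^0$, $i\le n$, is not within a factor 2 of its expectation given $\mathcal F_s$. This expectation has order $n\rho^d\ge\delta^{-\beta}$.

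Put $l=\lceil\delta^{2\alpha}\rho^{-d}\rceil$. If $l$ cubes are bad, then $\lceil l/2\rceil$ of them deviate in the same direction. Apply Chernoff's bound to their union and sum over the choices of cubes. The probability is at most

$$2(C\rho^{-d})^le^{-cln\rho^d}\le Ce^{-c'\max(n\delta^{2\alpha},\,\delta^{-\beta})}\le Ce^{-c''N}.$$

Otherwise the set $G$ of points at distance more than $2\rho$ from every bad cube has $\operatorname{vol}(G^c)\lesssim\delta^{2\alpha}$.

*The fit.* Let $x\in G$. Consider the Gram matrix of the fit for the points $(X_i^0-x)/\rho$, divided by $n\rho^d$. It is bounded. It is also bounded below, because a polynomial of degree at most $m$ and unit norm exceeds a constant on some ball of constant radius where $k\ge1$, and this ball contains a rescaled cube.

Since $|X_i-X_i^0|\lesssim\zeta\rho$, passing to the $X_i$ changes this matrix by $O(\zeta)$. The fitted Jacobian is therefore $\hat D=\sum Y_i\gamma_i^T$, where the weights $\gamma_i$ and their analogues $\gamma_i^0$ for the $X_i^0$ satisfy

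$$\sum|\gamma_i|\lesssim1/\rho,\qquad\sum|\gamma_i-\gamma_i^0|\lesssim\zeta/\rho.$$

Both sets of weights differentiate polynomials of degree at most $m$ exactly.

On the ball $B(x,\rho)$, the map $\varphi$ is within $O(\rho^{1+\alpha})$ of such a polynomial, with derivatives within $O(\rho^\alpha)$. So $|\hat\ell-\ell_\varphi|\lesssim\rho^\alpha$ on $G$, and the truncation is inactive there. Elsewhere the error is bounded. This gives (a).

Define $\Lambda v(x)=\sum v(X_i^0)(\gamma_i^0)^T$ on $G$. Off $G$, let $\Lambda v$ be the derivative of the convolution of $v$ with a smooth kernel of radius $\rho$ that reproduces polynomials of degree $m$. By (G2), $(\varphi-\varphi_s)(X_i)=U(X_i^0)+O(s^{1+2\alpha})$. Hence on $G$,

$$\hat D=D\varphi_s+O((\rho/s)^m)+\Lambda U+O(\zeta^2).$$

Since $\Lambda U=O(\zeta)$ everywhere, expanding $\log\det$ gives (b). The set $G^c$ contributes only $O(\delta^{2\alpha})$.

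*Proof of (c).* At every $x$, $\Lambda$ integrates against a measure of mass $O(1/\rho)$ on $B(x,\rho)$ and is exact on polynomials of degree $m$. If $u$ has frequencies at most $R$, where $R\ge1/\rho$, the Plancherel–Pólya inequality gives

$$\int\sup_{B(x,\rho)}|u|^2\,dx\lesssim(R\rho)^d\|u\|_2^2.$$

Split $v$ into $v_0$, with frequencies at most $1/\rho$, and pieces $v_i$, $i\ge1$, with frequencies of order $2^i/\rho$. By Taylor's theorem, $v_0$ contributes $\lesssim\rho^m\|D^{m+1}v_0\|_2\lesssim\rho^{\sigma-1}\|v\|_{H^\sigma}$. Each $v_i$ contributes $\lesssim\rho^{\sigma-1}(2^{i(d/2-\sigma)}+2^{i(1-\sigma)})\|v\|_{H^\sigma}$, which is summable. □

### 3.3 The error probability

**Lemma 5 (value of the score)**
*For every $\eta>0$ there are $c,C>0$ such that, with probability at least $1-Ce^{-cN}$,*

$$\Big|\hat C_X-\sum_jw_j\int q\,\Delta_j\ell_\varphi\,\Delta_j\ell_{a^{-1}}\Big|\le\eta N.\tag{6}$$

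**Proof**: Work on the event of Lemma 4. Given the functions and the first $n$ pairs, $\hat C_X$ is a sum of independent terms of size $\lesssim\sum w_j/n\lesssim1$. By (a), its variance is

$$\lesssim\|A\hat\ell\|_2^2/n\lesssim\sum w_j^2\delta_j^{2\alpha}/n\lesssim N.$$

By Bernstein's inequality, with the required probability it is within $\eta N/3$ of its mean

$$\langle A\hat\ell,q\rangle=\langle\hat\ell,Aq_0\rangle+\sum_jw_j\langle\Delta_j\hat\ell,\Delta_j(q-q_0)\rangle.$$

Lemma 3 gives $\|\Delta_j(q-q_0)\|\lesssim\delta_j^\alpha$. By (a), we may replace $\hat\ell$ by $\ell_\varphi$ in the last sum at cost $o(N)$. By Lemma 3, that sum then equals the sum in (6) up to $o(N)$.

For the remaining term, (b) and (4) give

$$\langle\hat\ell,Aq_0\rangle=\lambda(U)+\sum_jw_j\,O\big((\delta_j/s)^m+\zeta^2\delta_j^\beta\big)=\lambda(U)+o(N),$$

where $\lambda(v)=\langle\operatorname{tr}(W\Lambda v),Aq_0\rangle$ is $\mathcal G$-measurable. Write $\Lambda=D+(\Lambda-D)$. Using (2) with $r=\sigma-1$ for the first part and (c) for the second,

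$$|\lambda|_s^2\lesssim\|Aq_0\|_{H^{1-\sigma}}^2+\rho^{2\sigma-2}\|Aq_0\|_2^2\lesssim\sum_jw_j^2\delta_j^{2\alpha+d+2\beta}\asymp N.$$

Since the $Z_i$ are independent of $U$ and $\mathcal F_s$, (G3) also holds given $\mathcal G$. Hence $\Pr(|\lambda(U)|>\eta N/3\mid\mathcal G)\le2e^{-cN}$. □

**Theorem 1** *Let $f$ be $\alpha$-generic, with $\beta\le\alpha\le\beta+d/2$. Let $X$ have density $p\in\mathcal P(\beta,L)$ and $Y=f(X)$. There is $c_0>0$ such that for every $\eta>0$, with probability at least $1-Ce^{-cN}$,*

$$|\hat C_X|\le\eta N\quad\text{and}\quad\hat C_Y\ge c_0N.$$

*In particular, the method errs with probability at most $Ce^{-cN}$, uniformly in $p$.*

**Proof**: For $\hat C_X$, apply Lemma 5 with $a=\mathrm{id}$. For $\hat C_Y$, apply it with $a=f$ and $\varphi=f^{-1}$, as Lemma 1 permits. As $q$ is bounded below, it remains to show for $\ell=\ell_{f^{-1}}$ that

$$\sum_jw_j\|\Delta_j\ell\|_2^2\gtrsim N\quad\text{with probability at least }1-Ce^{-cN}.\tag{7}$$

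Cutting $\ell$ at frequency $2^i$ gives

$$K(\ell,\delta_i)^2\lesssim\delta_i^{2\alpha+1}+\sum_{j\ge0}\min\big(1,2^{(j-i)(2\alpha+1)}\big)\|\Delta_j\ell\|_2^2.$$

The terms with $|j-i|>r$ sum to $O((2^{-r}+2^{-2\alpha r})\delta_i^{2\alpha})$. Fix $r$ large. Then (G4) for $f^{-1}$ gives $\sum_{|j-i|\le r}\|\Delta_j\ell\|_2^2\gtrsim\delta_i^{2\alpha}$, except with probability $Ce^{-c\delta_i^{-d}}$.

If $\alpha<\beta+d/2$, take $i=J-r$ and note that $\delta^{-d}\gtrsim N$. If $\alpha=\beta+d/2$, multiply by $w_i$ and sum over all $i$ whose window lies in the band. The failure probability is then at most $CJe^{-c\delta^{-d/2}}$. In both cases (7) follows. □

## 4 Adding a confounder or small noise

An invertible relation also arises when both variables are functions of a hidden one. The two IGCI scores are negatives of each other, so they cannot express this case. Our two scores can.

**Theorem 2** *Let $X=a(Z)$ and $Y=h(Z)$, where $a$ and $h$ are independent and $\alpha$-generic, $Z$ has density in $\mathcal P(\beta,L)$, and $\beta\le\alpha\le\beta+d/2$. Then for some $c_0>0$, both $\hat C_X$ and $\hat C_Y$ exceed $c_0N$ with probability at least $1-Ce^{-cN}$.*

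Thus $\hat C_X/N\to0$ exactly when $X$ is the cause, and the three causal structures are distinguished with the same error exponent.

**Proof**: Realize $a$ and $h$ on a product space and join their $\sigma$-fields. Apply Lemma 5 to $\varphi=h\circ a^{-1}$, for which $\ell_\varphi=\ell_{a^{-1}}+\ell_h\circ a^{-1}$. The first summand contributes $\gtrsim N$, by (7). The second contributes $\langle\ell_h\circ a^{-1},\Gamma\rangle$, where

$$\Gamma=\sum_jw_j\Delta_j(q\,\Delta_j\ell_{a^{-1}}).$$

Any $u$ with $\|\Delta_ju\|=o(\delta^\alpha)$ on the band has $\langle u,\Gamma\rangle=o(N)$. By (5) we may therefore replace $\ell_h\circ a^{-1}$ by

$$\ell_h\circ a_s^{-1}=\ell_{h_s}\circ a_s^{-1}+\operatorname{tr}\big(W\,D((h-h_s)\circ a_s^{-1})\big)+O(s^{2\alpha}).$$

The first and last terms are negligible by (G1) and (4). In the middle term, replace $h-h_s$ by the field $U'$ of $h$. Integration by parts shows that this changes its image under $\Delta_j$ by $O(s^{1+2\alpha}/\delta_j)=O(\zeta^2)$.

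We are left with $\lambda(U')$, where $\lambda(v)=\langle\operatorname{tr}(W\,D(v\circ a_s^{-1})),\Gamma\rangle$. This is a measure after integration by parts, and (2) gives

$$|\lambda|_s^2\lesssim\|\Gamma\|_{H^{1-\sigma}}^2\lesssim\sum_jw_j^2\delta_j^{4\alpha+d}\lesssim N.$$

By independence, (G3) for $U'$ holds given $a$ and $\mathcal F_s$. So $|\lambda(U')|\le\eta N$ with the required probability, for any fixed $\eta>0$. The argument for $\hat C_Y$ is symmetric. □

**Theorem 3** *Theorems 1 and 2 remain true if every $X_i$ and $Y_i$ is displaced by at most $\nu=\delta^{1+3\alpha}$. The displacement of a pair may depend on that pair, on the functions, and on independent randomness.*

**Proof**: The displaced $\tilde X_i$ is still within $O(s^{1+\alpha})$ of $X_i^0$, and $\tilde Y_i=\varphi(\tilde X_i)+O(\nu)$. This adds $O(\nu/\rho)=O(\delta^{2\alpha})$ to $\hat D$, so Lemma 4 is unchanged. The estimate $\hat\ell$ remains independent of $Z_{n+1},\dots,Z_{2n}$. Displacing the last $n$ points changes the score by at most $\nu\|D(A\hat\ell)\|\lesssim\nu n/\delta=o(N)$. □

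## 5 Limits for every method

Let $\alpha>\beta$, and let $\mathcal D$ be the set of diffeomorphisms with $\|Df\|_{C^\alpha}\le M$ and $\|(Df)^{-1}\|\le M$. We construct one prior on inputs that is hard to distinguish from its image under any $f\in\mathcal D$.

Measures that are quasi-invariant under sufficiently smooth diffeomorphisms go back to Shavgulidze [1988]. We need a finite-resolution version with the exact cost per scale. We obtain it by composing random maps across scales, with a smoothing iteration in the spirit of Moser [1966] and the product argument of Kakutani [1948].

### 5.1 A prior on inputs

In this section $m$ is an integer larger than $1+\alpha$, and $t_j=B^{-j}$ for $j\ge j_0$. We choose the integer $B$ large, and then $j_0$ large. In the two lemmas, $C$ depends on neither, and $C_B$ does not depend on $j_0$. Put

$$[u]_j=\max_{0\le k\le m}t_j^{k-1}\|D^ku\|.$$

This is the norm of the first $m$ derivatives after magnifying domain and range by $1/t_j$. Suppose that $\Psi$ has bounded magnified derivatives of orders $1,\dots,m+1$, and $u,v$ of orders $1,\dots,m$. The chain rule gives

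$$[\Psi\circ u-\Psi\circ v]_j+[(u-v)\circ\Psi]_j\le C[u-v]_j.\tag{8}$$

Fix a smooth compactly supported $\chi$ such that

$$I_ju=\sum_{z\in t_j\mathbb Z^d}u(z)\,\chi\big((\cdot-z)/t_j\big)$$

reproduces polynomials of degree less than $m$. Such a $\chi$ results from gluing local Lagrange interpolants with a translation-invariant partition of unity. By Taylor's theorem,

$$[u-I_ju]_j\le Ct_j^{m-1}\|D^mu\|.\tag{9}$$

For $f\in\mathcal D$, let $\bar f_j$ be its convolution at scale $t_j$ with a Schwartz kernel whose Fourier transform equals 1 near the origin. Then $\bar f_j$ is a diffeomorphism, bounded in $C^{1+\alpha}$ and with bounded magnified derivatives, and

$$\|f-\bar f_j\|+t_j\|D(f-\bar f_j)\|\le Ct_j^{1+\alpha},\qquad[\bar f_j-\bar f_{j-1}]_j\le C_Bt_j^\alpha.\tag{10}$$

The maps $\bar f_{j_0}$ form a precompact set in the smooth topology. So there is a finite set $\mathcal N\ni\mathrm{id}$ of such maps with this property: each $f\in\mathcal D$ has some $\tilde Q_{j_0}\in\mathcal N$ with $[\tilde Q_{j_0}^{-1}\circ\bar f_{j_0}-\mathrm{id}]_{j_0}\le t_{j_0}^\alpha$.

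Given $Q_{j_0}\in\mathcal N$ and periodic coefficients $\xi_{j,z}\in[-2,2]^d$, define for $j>j_0$

$$\Phi_j=\mathrm{id}+t_j^{1+\beta}\sum_z\xi_{j,z}\,\chi\big((\cdot-z)/t_j\big),\qquad Q_j=Q_{j-1}\circ\Phi_j.$$

Let $p_j=\det D(Q_j^{-1})$ be the image of the uniform density under $Q_j$.

**Lemma 6 (admissible inputs)**
*We have $t_j^{k-1}\|D^k(Q_j^{\pm1})\|\le C$ for $1\le k\le m+1$. For some $L_0$, all $p_j$ and their limit lie in $\mathcal P(\beta,L_0)$.*

**Proof**: The magnified derivatives of $\Phi_j-\mathrm{id}$ are at most $Ct_j^\beta$, which is summable. This gives the case $k=1$. For $a_j=\max_{2\le k\le m+1}t_j^{k-1}\|D^kQ_j\|$, the chain rule gives

$$a_j\le Ct_j^\beta+CB^{-1}a_{j-1}.$$

So $a_j$ is bounded if $B$ is large. The bounds for the inverse follow by differentiating $Q_j^{-1}\circ Q_j=\mathrm{id}$. Finally,

$$p_j-p_{j-1}=p_{j-1}\cdot\big(\det D(\Phi_j^{-1})-1\big)\circ Q_{j-1}^{-1}$$

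has $k$th derivatives $O(t_j^{\beta-k})$ for $k\le m$. The series criterion applies. □

The next lemma shows that applying $f$ amounts to a small shift of the coefficients.

**Lemma 7 (absorbing the function)**
*Let $f\in\mathcal D$, $Q_{j_0}=\mathrm{id}$ and $\xi_{j,z}\in[-1,1]^d$. There are shifts $v_{j,z}$, depending only on $f$ and on the coefficients at levels below $j$, with $|v_{j,z}|\le C_Bt_j^{\alpha-\beta}\le1$ and the following property. The maps $\tilde Q_j$ built from $\tilde Q_{j_0}$ and $\tilde\xi=\xi+v$ satisfy*

$$\|D(\tilde Q_j^{-1}\circ f\circ Q_j)-I\|\le C_Bt_j^\alpha.\tag{11}$$

**Proof**: Put $T_j=\tilde Q_j^{-1}\circ\bar f_j\circ Q_j$ and $e_j=[T_j-\mathrm{id}]_j$. We show by induction that $e_j\le Et_j^\alpha$, where $E\ge1$ does not depend on $j_0$. This holds for $j=j_0$.

Let $S=\tilde Q_{j-1}^{-1}\circ\bar f_j\circ Q_{j-1}$ and $r=S-\mathrm{id}$. By (8), (10) and Lemma 6, $[S-T_{j-1}]_j\le C_Bt_j^\alpha$. Hence

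$$[r]_j\le Be_{j-1}+C_Bt_j^\alpha,\qquad t_j^{m-1}\|D^mr\|\le B^{1-m}e_{j-1}+C_Bt_j^\alpha.\tag{12}$$

Define $v_{j,z}=t_j^{-1-\beta}r(z)$, so that $\tilde\Phi_j=\Phi_j+I_jr$. Then $|v_{j,z}|\le(B^{1+\alpha}E+C_B)t_j^{\alpha-\beta}$. For large $j_0$, both this bound and $[r]_j$ are at most 1.

We have $T_j=\tilde\Phi_j^{-1}\circ S\circ\Phi_j$ and

$$S\circ\Phi_j-\tilde\Phi_j=(r\circ\Phi_j-r)+(r-I_jr).$$

The chain rule gives

$$[r\circ\Phi_j-r]_j\le Ct_j^\beta[r]_j+2t_j^{m-1}\|D^mr\|.$$

Here $(D^kr)\circ\Phi_j-D^kr$ is bounded by the mean value theorem for $k<m$, and by the triangle inequality for $k=m$. Together with (8), (9) and (12), this yields

$$e_j\le C\big(B^{1-m}+Bt_j^\beta\big)e_{j-1}+C_Bt_j^\alpha,$$

with constants that do not depend on $E$. Since $m>1+\alpha$, we can choose $B$ and then $j_0$ so that the first coefficient is at most $B^{-\alpha}/2$. The choice $E=\max(1,2C_B)$ closes the induction.

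By (10) and Lemma 6, replacing $\bar f_j$ by $f$ changes $DT_j$ by $O(t_j^\alpha)$. This gives (11). □

### 5.2 The optimal error probability

We compare two hypotheses, each with an unknown $p\in\mathcal P(\beta,L)$:

$$X\to Y:\ \ X\sim p,\ Y=f(X);\qquad\qquad Y\to X:\ \ Y\sim p,\ X=f^{-1}(Y).\tag{13}$$

The data lie on the graph of $f$ in both cases, so the function alone says nothing about the direction.

**Theorem 4** *Let $\alpha>\beta$ and $L\ge L_0$. For each $n\ge2$ there is a prior on $\mathcal P(\beta,L)$ such that, for every $f\in\mathcal D$, the two error probabilities of any test of (13) from $2n$ pairs sum to at least $e^{-CN_n}$. This holds even if the test knows $f$. If $\alpha>\beta+d/2$, a positive lower bound holds even for tests that know the joint distribution.*

**Proof**: Let $j_1$ be the least $j\ge j_0$ with $t_j\le n^{-1/(2\beta+d)}$. The prior is the law of $p_{j_1}$, where $Q_{j_0}$ is uniform on $\mathcal N$ and the coefficients are independent with density $\mu(x)=\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^d$.

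By Le Cam's inequality [Tsybakov, 2009], the sum of the errors is at least half the square of the affinity $\int\sqrt{dP\,dP'}$ between the two laws of the data. Given $f$, the data reduce to the $Y_i$.

Condition on $Q_{j_0}=\mathrm{id}$ under $X\to Y$, and on $Q_{j_0}=\tilde Q_{j_0}$ under $Y\to X$. The original affinity is at least $1/|\mathcal N|$ times the conditional one. Next, add $\tilde\xi$ to the data under $X\to Y$, and $\xi$ under $Y\to X$. This cannot increase the affinity. Note that $\tilde\xi$ determines $\xi$, level by level.

Given the added coefficients, one observation is the image of a uniform variable under $f\circ Q_{j_1}$ or under $\tilde Q_{j_1}$, respectively. With $T=\tilde Q_{j_1}^{-1}\circ f\circ Q_{j_1}$, its affinity is

$$1-\tfrac12\int\big(\sqrt{\det DT}-1\big)^2\ge\exp(-Ct_{j_1}^{2\alpha}),$$

by (11).

Given the earlier levels, the $t_j^{-d}$ coefficients at level $j$ are independent, with densities $\mu(\cdot-v_{j,z})$ or $\mu$, respectively. Since $\sqrt\mu$ is Lipschitz with compact support, each has affinity at least $1-C|v_{j,z}|^2\ge\exp(-Ct_j^{2\alpha-2\beta})$.

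Integrate out the observations, and then the levels from the finest to the coarsest. The affinity is at least

$$\frac1{|\mathcal N|}\exp\Big(-Cnt_{j_1}^{2\alpha}-C\sum_{j_0<j\le j_1}t_j^{2\alpha-2\beta-d}\Big)\ge e^{-C'N_n}.$$

If $\alpha>\beta+d/2$, use all levels and the input $\lim p_j$. By (11), the added coefficients determine the same distribution of $Y$ under both hypotheses. The affinity of the two infinite coefficient sequences is the limit of the affinities of their initial segments. It is positive because $\sum_jt_j^{2\alpha-2\beta-d}<\infty$. □

Now let $f$ be random. Let $R_n$ be the infimum, over all possibly randomized rules using $2n$ pairs, of the largest error probability in (13). The largest is taken over both directions and all $p\in\mathcal P(\beta,L)$, and the probability is over $f$ and the sample. Call the direction *identifiable* if some measurable function of the joint distribution returns it almost surely, for both directions and every such $p$.

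**Theorem 5 (main result)** *Let $\alpha,\beta>0$, let $f$ be any $\alpha$-generic function, and let $L$ be sufficiently large.*

1. *The causal direction is identifiable if and only if $\alpha\le\beta+d/2$.*
2. *If $\alpha>\beta$, then $e^{-CN_n}\le R_n\le e^{-cN_n}$ for all $n\ge2$, with $N_n$ as in (1).*

**Proof**: The priors in Theorem 4 do not depend on $f$. Averaging over $f$ gives the lower bound in part 2 and the necessity in part 1.

For the upper bound, $R_n\le1/2$ always holds. If $\beta\le\alpha\le\beta+d/2$, Theorem 1 applies to both directions by Lemma 1, and gives $R_n\le Ce^{-cN_n}$. Together these prove part 2.

The error bounds of Theorem 1 are summable along $n=2^k$. Hence, for almost every $f$, the conditional probability that the method is correct tends to 1 along this sequence. The limiting probability of the answer $X\to Y$ is a function of the joint distribution, and so it identifies the direction. If $\alpha<\beta$, apply this argument with $\beta$ replaced by $\alpha$. □

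## 6 Discussion

We have determined when the independence of input and function identifies a deterministic causal relation. In one dimension, the slope may be up to half a derivative smoother than the input density, and no more. Each further dimension adds half a derivative. Below this limit, the covariance proposed by Daniušis et al. [2010] attains the optimal error exponent once its low frequencies are removed. These are the frequencies that carry the reference measure and any alignment between the coarse shapes of function and input. Above the limit, the postulate of independence does not suffice for any method.

The results have restrictions. We work on a torus with uniformly bounded functions, which excludes untruncated Gaussian processes. The method needs a common smoothness bound $\beta$ for the two densities. The constants are not explicit, so the theorems give the order of the attainable confidence rather than a calibrated $p$-value, and we have not evaluated the method on data. Adapting to unknown $\beta$ and treating large noise remain open.
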